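# The Deadline Explores: A Rank Test for Polylogarithmic Regret under Analytic Control-Affine Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic regret bounds in nonlinear control commonly assume that the optimal policy produces informative data. We determine when it does. Our setting is episodic control of a continuously observed control-affine diffusion on the torus, with a known nonconstant analytic state cost, a quadratic control cost and no terminal cost. The drift and the state-dependent input matrix are unknown analytic functions with no parametric form.

For unconstrained inputs, we prove that a rank test on derivatives of these functions at a single state decides the regret over $M$ episodes. If the test succeeds at some state, greedy least squares has polylogarithmic regret on an analytic neighbourhood of the system, without excitation. Otherwise the minimax regret on every such neighbourhood is $\sqrt M$, up to logarithmic factors. The test succeeds generically when there are no more inputs than states.

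We also treat bounded-degree networks of $d$ states with an unknown graph, bounded inputs and a uniform margin in a restricted form of the test. Up to logarithmic factors, their regret is at most of order $\min\{d\sqrt M,d^2\}$, and of order $d$ for short episodes.

## 1 Introduction

### 1.1 Learning without Exploring

An agent learns only about the actions it takes. Suppose that the state has drift $f(x)+G(x)u$ and that the agent settles on a stationary feedback $u=\pi(x)$. For every matrix function $H$, the model $(f+H\pi,\,G-H)$ then predicts the same trajectories. Separating these models requires suboptimal actions. Already for linear systems, this forces square-root regret (Simchowitz & Foster, 2020).

An episode has a deadline, so its optimal feedback changes with time. Basei et al. (2022) showed that this variation can identify a linear system at no extra cost, a property known as *self-exploration*. Kirschstein (2026) studied sparse linear systems in the same setting. He obtained logarithmic regret conditional on a restricted-eigenvalue assumption, and observed that greedy play reveals the drift much more readily than the input matrix. His thesis ends by asking whether the benefit of structure survives under nonlinear dynamics. Answering this requires knowing when nonlinear systems explore themselves.

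### 1.2 What a Deadline Reveals

A constant input matrix can be identified by pooling observations from different states. An unknown function $G(x)$ must be learnt at every state.

Fix a state $x$ and let the deadline approach. The optimal control traces a curve that ends at zero. The end point reveals $f(x)$, and the rest of the curve reveals $G(x)$ on the subspace it spans. The Taylor coefficients of the curve at the deadline can be computed by differentiation, without solving the control problem.

We show that the rank of these coefficients decides the regret. There are three obstacles. The curve can degenerate at some states even if it has full rank at others. In high dimension, the law of the state has no uniform density bounds. Finally, the Taylor series need not converge, so its rank could in principle miss directions that the policy explores.

### 1.3 Related Work

**Fast rates under self-exploration.** For linear-quadratic problems, Basei et al. (2022) derive self-exploration from the condition $B^\top QB\succ0$. Szpruch et al. (2021) obtain polylogarithmic regret for linear-convex problems under a self-exploration hypothesis. For nonlinear parametric models, Wang et al. (2025) assume that the optimal policy is persistently exciting. Blanchet et al. (2026), whose diffusion setting is closest to ours, assume self-exploration of the optimal policies and use an initial exploration phase. We characterise the property for an infinite-dimensional class in which both drift and actuation are unknown. General nonparametric guarantees based on optimism have square-root order or worse (Kakade et al., 2020; Treven et al., 2023).

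**Structure and identifiability.** Ibrahimi et al. (2012) and Kirschstein (2026) exploit sparsity in linear systems under assumptions on the closed-loop design. Faradonbeh et al. (2020), Ziemann & Sandberg (2025) and Liu (2026) study the boundary between logarithmic and square-root regret for structured linear models. We know of no earlier criterion for nonparametric nonlinear dynamics.

**Techniques.** Our lower bound follows Simchowitz & Foster (2020) and Ziemann & Sandberg (2025) in perturbing the system along a direction invisible to its optimal policy. Quadratic bounds for certainty equivalence appear in Mania et al. (2019) and Szpruch et al. (2021). Fourier norms with a time-dependent radius come from Foias & Temam (1989). Costin & Tanveer (2009) showed, for the Navier–Stokes equation, that a possibly divergent short-time series can determine the solution. We use the same principle to prove necessity of the test. Our genericity argument is in the style of Takens (1981), and the estimation argument in Theorem 3 follows Zhang (2006).

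### 1.4 Contributions and Outline

All results concern diffusions on the torus with continuous observation, known noise and cost, and no terminal cost. Sections 2 and 3 introduce the problem, the algorithm and the test. Section 4 proves the following.

- **Sparse nonlinear networks (Theorem 1).** For analytic bounded-degree systems with bounded inputs and a restricted rank margin, greedy play has regret $\widetilde O(\min\{d\sqrt M,d^2\})$. This improves to $\widetilde O(d)$ if the value functions have uniformly bounded Hessians, as they do for short episodes. No assumption is made on the collected data.
- **A dichotomy (Theorem 2).** For unconstrained inputs and a nonconstant analytic cost, the test separates polylogarithmic from square-root regret on analytic neighbourhoods. It succeeds on an open dense set when there are no more inputs than states (Proposition 4).
- **Beyond analytic models (Theorem 3).** Near a system that passes the test at every state, greedy play attains the usual regression bound over arbitrary classes of Lipschitz models. Here inputs are unconstrained and the initial state has a bounded density.

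## 2 Background

### 2.1 Optimal Control via Dynamic Programming

Give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ its normalised Lebesgue measure. A *system* is a pair $\theta=(f,G)$ with $f:\mathbb T^d\to\mathbb R^d$ and $G:\mathbb T^d\to\mathbb R^{d\times p}$. Its dynamics and cost are

$$
dx_t=b_\theta(x_t,u_t)\,dt+dw_t,\qquad b_\theta(x,u)=f(x)+G(x)u,
$$

$$
J(u)=\mathbb E\int_0^T\Big(\ell(x_t)+\tfrac12|u_t|^2\Big)dt .
$$

Here $w$ is a standard Brownian motion. Controls are bounded, progressively measurable, and take values in $\mathcal U=[-U,U]^p$. The case $U=\infty$ means $\mathcal U=\mathbb R^p$.

In terms of the remaining time $\tau=T-t$, the value function solves

$$
\partial_\tau V=\tfrac12\Delta V+f\cdot\nabla V+\ell+\min_{u\in\mathcal U}\big\{u\cdot G^\top\nabla V+\tfrac12|u|^2\big\},\qquad V(0,\cdot)=0. \tag{2.1}
$$

For Lipschitz data and $U<\infty$, there is a unique classical solution $V_\theta$ (Ladyzhenskaya et al., 1968, Chapter V; Fleming & Rishel, 1975, Chapter VI). The optimal policy $\pi_\theta(t,x)$ is the projection of $-G(x)^\top\nabla V_\theta(T-t,x)$ onto $\mathcal U$. We will reduce the case $U=\infty$ to this one.

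Let a control $u$ act on a possibly different system $\theta_\star$. Itô's formula gives

$$
J(u)=\mathbb E V_\theta(T,x_0)+\mathbb E\int_0^T\Big(\Gamma_\theta(u_t)+(b_{\theta_\star}-b_\theta)(x_t,u_t)\cdot\nabla V_\theta\Big)dt, \tag{2.2}
$$

where $\Gamma_\theta(u)$ is the excess of the expression in braces in (2.1) over its minimum. Thus $\Gamma_\theta(\pi_\theta)=0$ and $\Gamma_\theta(u)\ge\frac12|u-\pi_\theta|^2$.

### 2.2 Analytic Norms

For $h=\sum_{\omega\in\mathbb Z^d}\hat h(\omega)e^{\mathrm i\omega\cdot x}$, put $\langle\omega\rangle=1+|\omega|_1$ and

$$
\|h\|_\rho=\sum_\omega|\hat h(\omega)|e^{\rho|\omega|_1},\qquad |h|_*=\sum_\omega\langle\omega\rangle|\hat h(\omega)|.
$$

A function is analytic exactly when $\|h\|_\rho<\infty$ for some $\rho>0$. The norm $\|\cdot\|_\rho$ is submultiplicative. Its closed balls are compact both for $|\cdot|_*$ and in $C^\infty$. If $\mathsf D$ denotes the Fourier multiplier $|\omega|_1$, then

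$$
\begin{gathered}
\|b\cdot\nabla h\|_\rho\le\max_j\|b_j\|_\rho\,\|\mathsf Dh\|_\rho,\qquad \|\Delta h\|_\rho\le\|\mathsf D^2h\|_\rho,\\
\|\mathsf Dh\|_\rho=\partial_\rho\|h\|_\rho,\qquad \|\mathsf Dh\|_{\rho-\zeta}\le\frac{\|h\|_\rho}{e\zeta}.
\end{gathered} \tag{2.3}
$$

None of these relations involves $d$.

### 2.3 Classical Tools

**(T1)** A polynomial $P$ of degree at most $n\ge1$ on an interval of length $l$ satisfies $\max|P|\le8n^2l^{-1}\int|P|$. This follows from Markov's inequality $\max|P'|\le2n^2l^{-1}\max|P|$.

**(T2)** A holomorphic function on the right half-plane that is bounded by $Ce^{-c|z|}$, with $c>0$, vanishes identically. Indeed, its logarithmic integral on a vertical line diverges (Koosis, 1988, Chapter III).

**(T3)** By Girsanov's theorem, path laws with the same initial law and bounded drifts $b,b'$ satisfy $\mathrm{KL}(P\|P')=\frac12\mathbb E_P\int|b-b'|^2dt$. Cauchy–Schwarz and the bound of squared Hellinger distance by KL give

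$$
|\mathbb E_PZ-\mathbb E_{P'}Z|^2\le2\,\mathrm{KL}(P\|P')\,(\mathbb E_PZ^2+\mathbb E_{P'}Z^2).
$$

**(T4)** For a Markov process and $h\ge0$, the bound $\sup_{t,x}\mathbb E_{t,x}\int_t^Th\le\frac12$ implies $\mathbb E_{t,x}\exp\int_t^Th\le2$ (Khasminskii, 1959).

**(T5)** Brownian motion with a bounded Markov drift has two-sided Gaussian transition bounds (Aronson, 1968). On $\mathbb T^d$, a bounded initial density therefore stays bounded on $[0,T]$, and the density is bounded below on $[T/2,T]$. The constants depend on $d$.

**(T6)** If $D(0,\cdot)=0$ and $|\partial_\tau D-\frac12\Delta D|\le C|\nabla D|+\beta$ on $[0,T]\times\mathbb T^d$, then $|\nabla D|\le C'\beta$, where $C'=C'(C,d,T)$. This follows from Duhamel's formula and the singular Gronwall inequality (Henry, 1981, Section 7.1).

## 3 Method

### 3.1 Problem Formulation

**Dynamics.** The agent knows $\ell$, $T$, $U$ and a model class $\mathcal M$. It does not know the true system $\theta_\star=(f_\star,G_\star)$.

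**Sparsity.** Row $i$ of a system is $\theta_i=(f_i,G_{i1},\dots,G_{ip})$. The norm of a row is the sum of the norms of its entries. The row *reads* state $j$ if it depends on $x_j$, and it reads input $j$ if $G_{ij}\not\equiv0$. Let $I_i(\theta)$ be the set of inputs it reads.

**Episodes.** There are $M$ episodes, each starting independently from one fixed, arbitrary law. The control may depend on all observations so far and on an independent random seed. When $U=\infty$, it must still be bounded, but the bound may depend on the algorithm and on $M$.

**Regret.** Let $J_\star$ be the optimal cost for $\theta_\star$. The regret $R_M$ is the expected total cost minus $MJ_\star$.

### 3.2 The Greedy Algorithm

After $m$ episodes, the least-squares loss is

$$
\mathcal L_m(\theta)=\sum_{e=1}^m\Big(\frac12\int_0^T|b_\theta(x^e_t,u^e_t)|^2dt-\int_0^Tb_\theta(x^e_t,u^e_t)\cdot dx^e_t\Big).
$$

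> **Algorithm 1 (Greedy least squares).** Choose any $\hat\theta_0\in\mathcal M$. For $m=1,\dots,M$:
> 1. Play $\pi_{\hat\theta_{m-1}}$ throughout episode $m$.
> 2. Select $\hat\theta_m\in\arg\min_{\theta\in\mathcal M}\mathcal L_m(\theta)$.

For analytic classes, the stochastic integral is evaluated term by term in the Fourier series. The tail bounds in the proof of Proposition 2 make $\mathcal L_m$ almost surely continuous for $|\cdot|_*$. A measurable minimiser therefore exists on a compact class.

### 3.3 Identifiability Considerations

Define $\ell_1=\ell$ and

$$
\ell_{j+1}=\tfrac12\Delta\ell_j+f\cdot\nabla\ell_j-\frac12\sum_{l=1}^{j-1}\binom jl(G^\top\nabla\ell_l)\cdot(G^\top\nabla\ell_{j-l}). \tag{3.1}
$$

These are the formal time derivatives of $V_\theta$ at the deadline.

**Definition 1 (Rank test).** The *deadline matrix* of order $k$ is

$$
K^\theta_k(x)=G(x)^\top\big[\nabla\ell_1(x)\ \cdots\ \nabla\ell_k(x)\big]\in\mathbb R^{p\times k}.
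$$

The system *passes the test* if $K_k^\theta(x)$ has rank $p$ for some $k$ and some $x$.

## 4 Regret Analysis

We first establish regularity near the deadline. We then bound the estimation error, convert it into regret, and prove that the test is necessary.

### 4.1 Assumptions

**Assumption 1 (Sparse analytic models).** We have $U<\infty$ and $0<\rho\le1$. The class $\mathcal M$ contains $\theta_\star$ and is closed for $|\cdot|_*$. Every $\theta\in\mathcal M$ satisfies:

1. $\|\theta_i\|_\rho\le L$ for all $i$;
2. each row reads at most $s$ states and $s$ inputs;
3. each state and each input is read by at most $s$ rows.

Moreover, each $\partial_i\ell$ depends on at most $s$ states and has $\|\partial_i\ell\|_\rho\le L$.

The graph may vary across the class. The choice $s=\max\{d,p\}$ imposes no sparsity.

**Assumption 2 (Restricted rank).** There are $k\ge1$ and $\gamma>0$ with the following property. Let $I=I_i(\theta')\cup I_i(\theta'')$ be nonempty, for some $i$ and $\theta',\theta''\in\mathcal M$. For every $\theta\in\mathcal M$, the submatrix $K$ of $K_k^\theta$ with rows in $I$ satisfies $K(x)K(x)^\top\succeq\gamma\,\mathrm{Id}$ at some state $x$.

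Up to and including Theorem 1, the positive constants $c,C,a$ depend only on $(s,L,\rho,T,U,k,\gamma)$ unless stated otherwise. They may change from line to line. In particular, they do not depend on $d$, $p$ or $M$.

### 4.2 Regularity of the Optimal Policy

**Lemma 1 (Gradient bound).** *Under Assumption 1, $|\partial_iV_\theta|\le C$ on $[0,T]\times\mathbb T^d$. There is also a bound that depends on $d$ but not on $U$.*

*Proof.* Let $u$ be the optimal control process started at $(t,x)$. Apply the same process and the same noise from $x'$. Each state is read by at most $s$ rows, so the lifted trajectories satisfy

$$
\frac d{dt}|x_t-x'_t|_1\le C_0(1+|u_t|_\infty)|x_t-x'_t|_1,\qquad C_0=sL/\rho .
$$

Consequently,

$$
V_\theta(T-t,x')-V_\theta(T-t,x)\le LT|x-x'|_1\,\mathbb E\exp\Big(C_0\int_t^T(1+|u|_\infty)\Big).
$$

The first claim follows from $|u|_\infty\le U$.

For the second, comparison with zero control gives $\mathbb E_{t,x}\int_t^T|u|^2\le\beta:=2\pi dLT$. By (T4), $\mathbb E\exp\big(\frac1{2\beta}\int|u|^2\big)\le2$. Now use $C_0|u|\le|u|^2/(2\beta)+\beta C_0^2/2$. ∎

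In fixed dimension, a sufficiently large constraint is therefore never active. For a class bounded in $\|\cdot\|_\rho$, the problem with $U=\infty$ has the same values and optimal policies as one with a finite $U\ge1$.

**Lemma 2 (Terminal layer).** *Under Assumption 1, there is $\tau_0=\tau_0(s,L,\rho,U)\in(0,1]$ such that every $\theta\in\mathcal M$ has the following properties.*

*(i) For $\tau\le\tau_0$, the optimal control is $-G^\top\nabla V_\theta$.*

*(ii) The function $V_\theta$ extends smoothly to the half-disc $\mathbb D=\{|\tau|\le\tau_0,\ \operatorname{Re}\tau\ge0\}$, holomorphically in its interior, and*

$$
\sup_{\tau\in\mathbb D}\max_i\|\partial_\tau^j\partial_iV_\theta(\tau,\cdot)\|_{\rho/4}\le C^{j+1}(j!)^2\qquad(j\ge0). \tag{4.1}
$$

*(iii) We have $\partial_\tau^jV_\theta(0,\cdot)=\ell_j$ for $j\ge1$. The number of states on which an entry of $K_k^\theta$ depends is bounded in terms of $s$ and $k$.*

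*Proof.* Let $\Pi_N$ project onto the frequencies $|\omega|_1\le N$. Consider the unconstrained Galerkin equation

$$
\partial_\tau V=\Pi_N\big[\tfrac12\Delta V+f\cdot\nabla V+\ell-\tfrac12(G^\top\nabla V)\cdot(G^\top\nabla V)\big],\qquad V(0)=0,
$$

where the dot product is bilinear. This is a polynomial differential equation in finitely many coefficients. Put $q=\nabla V$, $u=-G^\top q$ and $b=f+Gu$. Then

$$
\partial_\tau q_i=\tfrac12\Delta q_i+\Pi_N\big[b\cdot\nabla q_i+(\partial_if+(\partial_iG)u)\cdot q+\partial_i\ell\big]. \tag{4.2}
$$

*A bound on the half-disc.* Follow a ray $\tau=re^{\mathrm i\alpha}$ with $|\alpha|\le\pi/2$. Along it, the Laplacian does not increase the modulus of any Fourier coefficient.

Suppose that $\varrho\le3\rho/4$ and $\max_i\|q_i\|_\varrho\le1$. Then $\|u_l\|_\varrho\le sL$ and $\|b_j\|_\varrho\le C_1:=L(1+sL)$. The last two terms in the bracket of (4.2) have total norm at most a constant $C_2(s,L,\rho)$, because at most $s$ rows read state $i$. With $\varrho(r)=3\rho/4-C_1r$, the relations (2.3) bound the upper derivative by

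$$
\frac d{dr}\|q_i\|_{\varrho(r)}\le-C_1\|\mathsf Dq_i\|_{\varrho(r)}+C_1\|\mathsf Dq_i\|_{\varrho(r)}+C_2=C_2 .
$$

Set

$$
\tau_0=\min\Big\{1,\ \frac\rho{4C_1},\ \frac1{2C_2},\ \frac U{sLC_2}\Big\}.
$$

A continuity argument gives $\|q_i\|_{\rho/2}\le C_2|\tau|$ along every ray in $\mathbb D$. The mean of $V$ is obtained from $q$ by integration. Hence the Galerkin solution continues holomorphically over $\mathbb D$, and $|u|_\infty\le U$ there.

*Time derivatives.* Define

$$
[h]_\nu=\sup_{0<\zeta\le\rho/4}\zeta^\nu\|h\|_{\rho/2-\zeta}.
$$

Then $[gh]_{\nu+\nu'}\le[g]_\nu[h]_{\nu'}$ and $[h]_{\nu+1}\le[h]_\nu$. Applying the last inequality of (2.3) with loss $\zeta/(\nu+1)$ also gives $[\mathsf Dh]_{\nu+1}\le(\nu+1)[h]_\nu$.

Let $B_j=\sup_{\mathbb D}\max_i[\partial_\tau^jq_i]_{2j}$, so that $B_0\le1$. Equation (4.2) is quadratic in $q$. Differentiating it $j$ times yields

$$
B_{j+1}\le C(j+1)^2\Big(\mathbf 1_{j=0}+B_j+\sum_{l=0}^j\binom jlB_lB_{j-l}\Big).
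$$

Since $\sum_l\binom jl^{-1}\le3$, induction gives $B_j\le(5C)^j(j!)^2$. This is (4.1), uniformly in $N$.

*The limit.* A subsequence converges in $C^\infty(\mathbb D\times\mathbb T^d)$, and the bounds pass to the limit. For real $\tau$, the limit is real and solves (2.1), since $|u|_\infty\le U$. It therefore equals $V_\theta$.

Differentiating (2.1) at zero gives (3.1). Finally, $\partial_\tau q_i(0)=\partial_i\ell$ depends on at most $s$ states. In each further derivative of (4.2) at zero, now without $\Pi_N$, only boundedly many rows and lower-order coefficients occur. Induction proves the locality claim. ∎

### 4.3 Bounding the Estimation Error

For nonnegative quantities, write $X\preccurlyeq Y$ if there are constants $C,a$ such that

$$
X\le Cn^aY+Ce^{-n}\qquad\text{for all integers }n\ge1.
$$

Replacing $n$ by $2n$ shows that this relation is transitive and is preserved by squares and square roots. It is also preserved by sums of boundedly many terms.

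**Lemma 3 (Local coverage).** *Under Assumption 1, let $h$ depend on at most $s'$ states. For any control and any $t\in[T/2,T]$,*

$$
\|h\|_{L^1}^2\le C\,\mathbb Eh(x_t)^2,
$$

*where $C$ also depends on $s'$.*

*Proof.* Use Girsanov's theorem to remove the drift from these $s'$ coordinates. The density of the new law has second moment at most $\exp(s'L^2(1+U)^2T)$. Under the new law, the coordinates perform a Brownian motion, so their density at time $t$ is bounded below. Apply Cauchy–Schwarz to the expectation of $|h(x_t)|$ under that law. ∎

The next lemma explains why a rank condition at one state is enough.

**Lemma 4 (Division).** *Let $g,h$ be functions on $\mathbb T^{s'}$ with $\|g\|_\varrho,\|h\|_\varrho\le C_0$ and $\|g\|_\infty\ge c_0>0$. Then*

$$
|h|_*\preccurlyeq\|gh\|_{L^1},
$$

*with constants depending only on $(s',\varrho,C_0,c_0)$.*

*Proof.* The admissible functions $g$ form a compact subset of $C^\infty$, and none vanishes to infinite order anywhere. By compactness, there are $a_0$ and $c>0$ such that $\max_{|\beta|\le a_0}|\partial^\beta g(x)|\ge c$ for all such $g$ and all $x$.

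Taylor's theorem and equivalence of norms on polynomials bound the mean of $|g|$ over any cube of radius $r$ from below by $cr^{a_0}-Cr^{a_0+1}$. Hence its integral over the cube is at least $cr^{a_0+s'}$ for small $r$. By monotonicity, this extends to all $r\le1$.

Let $h_N=\Pi_Nh$ and $N'=(N+1)(2N+1)^{s'}$. Then $|h_N|_*\le N'\|h_N\|_\infty$. In particular, $|h_N|\ge\frac12\|h_N\|_\infty$ on a cube of radius $1/(2N')$. It follows that

$$
|h_N|_*\le CN^a\|gh_N\|_{L^1}.
$$

Also $|h-h_N|_*\le Ce^{-\varrho N/2}$. Take $N=\lceil4n/\varrho\rceil$. ∎

We can now prove the inequality that replaces a restricted-eigenvalue assumption.

**Proposition 1 (Self-exploration).** *Let $\theta,\theta'\in\mathcal M$ and let $\delta=(\delta_f,\delta_G)$ be a row of $\theta-\theta_\star$. Run $\pi_{\theta'}$ on $\theta_\star$ and put*

$$
\mathcal E=\mathbb E\int_0^T\big(\delta_f(x_t)+\delta_G(x_t)u_t\big)^2dt .
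$$

*Under Assumption 1, $|\delta_f|_*^2\preccurlyeq\mathcal E$. Under Assumptions 1 and 2, $|\delta|_*^2\preccurlyeq\mathcal E$.*

*Proof. The drift.* Regard $\phi=\delta_f+\delta_G\pi_{\theta'}$ and $b=f_\star+G_\star\pi_{\theta'}$ as functions of $(\tau,x)$, for $0\le\tau\le\tau_1:=\min\{\tau_0,T/2\}$. The function $\phi$ and every $b_j$ obey bounds of the form (4.1). Let

$$
F(\tau)=\mathbb E\,\phi(\tau,x_{T-\tau})^2,\qquad\mathcal A=\partial_\tau-\tfrac12\Delta-b\cdot\nabla .
$$

By Itô's formula, $F^{(n)}(\tau)=\mathbb E(\mathcal A^n\phi^2)(\tau,x_{T-\tau})$.

To bound this derivative, fix $n$ and a small constant $c$. For $0\le j\le n$, define the submultiplicative norms

$$
\mathsf N_j(h)=\sum_{l=0}^{n-j}\frac{(c/n)^l}{l!}\sup_{0\le\tau\le\tau_1}\|\partial_\tau^lh\|_{\rho(1-j/n)/4}.
$$

By (4.1), $\mathsf N_0(\phi^2)\le C$. As maps from $\mathsf N_j$ to $\mathsf N_{j+1}$, the operators $\partial_\tau$ and $\Delta$ have norm at most $Cn^2$. By (2.3), (4.1) and Leibniz's rule, $b\cdot\nabla$ has norm at most $Cn$. Hence

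$$
|F^{(n)}|\le C(Cn^2)^n .
$$

On an interval $[0,c'/n]$, the function $F$ thus differs from its Taylor polynomial of degree $n-1$ by at most $Ce^{-2n}$. Applying (T1) to that polynomial gives

$$
F(0)\le Cn^3\mathcal E+Cn^2e^{-2n}.
$$

The control vanishes at the deadline, so $F(0)=\mathbb E\delta_f(x_T)^2$. Since $\delta_f$ depends on at most $2s$ states, Lemma 4 with $g=1$ and Lemma 3 give

$$
|\delta_f|_*\preccurlyeq\|\delta_f\|_{L^1}\le CF(0)^{1/2}\preccurlyeq\mathcal E^{1/2}.
$$

*The input matrix.* By the first part,

$$
Y:=\Big(\mathbb E\int_0^T(\delta_Gu_t)^2dt\Big)^{1/2}\le\mathcal E^{1/2}+\sqrt T\,|\delta_f|_*\preccurlyeq\mathcal E^{1/2}.
$$

Let $i$ be the index of the row. Restrict $\delta_G$ to $I=I_i(\theta)\cup I_i(\theta_\star)$, which we may assume nonempty. Let $K$ consist of the rows of $K_k^{\theta'}$ in $I$, and put $g=\det KK^\top$.

By Lemma 2, the functions $K$, $g$ and $\delta_G$ depend on boundedly many states and have bounded $\|\cdot\|_{\rho/4}$ norms. Assumption 2 gives $\|g\|_\infty\ge\min\{1,\gamma\}^{2s}$. The identity

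$$
g\,\delta_G=(\delta_GK)\,K^\top\operatorname{adj}(KK^\top)
$$

and Lemma 4 therefore yield

$$
|\delta_G|_*\le Cn^a\|\delta_GK\|_{L^1}+Ce^{-n}. \tag{4.3}
$$

Let $P_\tau=-\sum_{j=1}^k(\delta_GK)_j\,\tau^j/j!$. By Lemma 2,

$$
|\delta_G\pi_{\theta'}-P_\tau|\le C\tau^{k+1}|\delta_G|_*\qquad(\tau\le\tau_1).
$$

For $0<\sigma\le\tau_1$, equivalence of norms on polynomials and Lemma 3 give

$$
\begin{aligned}
c\sigma^k\|\delta_GK\|_{L^1}&\le\frac1\sigma\int_0^\sigma\|P_\tau\|_{L^1}\,d\tau\\
&\le\frac C\sigma\int_0^\sigma\big(\mathbb EP_\tau(x_{T-\tau})^2\big)^{1/2}d\tau\\
&\le C\sigma^{-1/2}Y+C\sigma^{k+1}|\delta_G|_* .
\end{aligned}
$$

Insert this into (4.3) and take $\sigma$ to be a sufficiently small constant times $n^{-a}$. The last term is absorbed on the left, leaving $|\delta_G|_*\preccurlyeq Y$. ∎

The two conclusions are a nonlinear form of the drift–control asymmetry noted by Kirschstein (2026). Every model-optimal policy reveals the drift. Only the input matrix needs a condition.

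From now on, write

$$
\varepsilon(\theta)^2=\sum_{i=1}^d|\theta_i-\theta_{\star,i}|_*^2,\qquad\lambda=\log\big((d+p)M\big).
$$

Assumption 1 gives $\varepsilon(\theta)^2\le Cd$.

**Proposition 2 (Estimation rate).** *Under Assumptions 1 and 2, with probability at least $1-e^{-\lambda}$, Algorithm 1 satisfies*

$$
\varepsilon(\hat\theta_m)^2\le\frac{Cd\,\lambda^a}m\qquad(1\le m\le M).
$$

*Proof.* Consider the bounded features $\varphi_{\omega,j}=e^{\mathrm i\omega\cdot x}u_j$, for $0\le j\le p$, where the zeroth input is the constant $1$. We claim that, with the stated probability, simultaneously for all indices,

$$
\Big|\sum_{e\le m}\int\varphi_{\omega,j}\,dw^e_i\Big|\le C\sqrt{m\lambda}\,\langle\omega\rangle,
$$

$$
\Big|\sum_{e\le m}\Big(\int\varphi_{\omega,j}\varphi_{\omega',j'}\,dt-\mathbb E_{e-1}\int\varphi_{\omega,j}\varphi_{\omega',j'}\,dt\Big)\Big|\le C\sqrt{m\lambda}\,\langle\omega\rangle\langle\omega'\rangle .
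$$

Here $\mathbb E_{e-1}$ conditions on the earlier episodes. The exponential martingale inequality and Azuma's inequality bound the individual failure probabilities by $4e^{-C'\lambda(1+|\omega|_1)}$ and $4e^{-C'\lambda(1+|\omega|_1+|\omega'|_1)}$, with $C'$ as large as we wish. At most $(2d)^r$ frequencies have $|\omega|_1=r$, so a union bound proves the claim.

Work on this event. Let $\delta_i$ be row $i$ of $\hat\theta_m-\theta_\star$, and let $Q_i$ be its squared prediction error integrated over the first $m$ episodes. Write $\varepsilon=\varepsilon(\hat\theta_m)$. Expanding in features, the inequality $\mathcal L_m(\hat\theta_m)\le\mathcal L_m(\theta_\star)$ gives

$$
\tfrac12\sum_iQ_i\le C\sqrt{m\lambda}\sum_i|\delta_i|_*\le C\sqrt{md\lambda}\,\varepsilon .
$$

Proposition 1 holds for all candidate rows at once. With $n=\lceil\lambda\rceil$, it gives

$$
Q_i\ge\big(cm\lambda^{-a}-C\sqrt{m\lambda}\big)|\delta_i|_*^2-me^{-\lambda}.
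$$

For $m\ge C\lambda^{2a+1}$, we obtain $cm\lambda^{-a}\varepsilon^2\le C\sqrt{md\lambda}\,\varepsilon+1$. Hence $\varepsilon^2\le Cd\lambda^{2a+1}/m$. For smaller $m$, use $\varepsilon^2\le Cd$. ∎

**Remark (Constant controls).** Fix $d,p$ and let $U\ge1$. Call the $p+1$ episodes with constant controls $0,e_1,\dots,e_p$ a *cycle*. By Lemmas 3 and 4, $|\delta|_*^2\preccurlyeq\mathcal E$ when $\mathcal E$ is summed over a cycle. Proposition 2 therefore holds for data from complete cycles without Assumption 2, with constants that may depend on $p$.

### 4.4 Bounding the Per-Episode Regret

**Proposition 3 (Value perturbation).** *Under Assumption 1, the excess cost $r=J(\pi_\theta)-J_\star$ of any $\theta\in\mathcal M$ satisfies*

$$
r\le C\min\{\sqrt d\,\varepsilon(\theta),\ d\,\varepsilon(\theta)^2\}.
$$

*If $\|\nabla^2V_{\theta'}\|_{\mathrm{op}}\le\Lambda$ on $[0,T]\times\mathbb T^d$ for all $\theta'\in\mathcal M$, then $r\le C\varepsilon(\theta)^2$, where $C$ also depends on $\Lambda$.*

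*Proof.* Let $P$ and $P_\star$ be the path laws of the true system under $\pi_\theta$ and $\pi_\star=\pi_{\theta_\star}$. Identity (2.2) for the true model gives

$$
\tfrac12\mathbb E_P\int|\pi_\theta-\pi_\star|^2dt\le r,\qquad\text{and hence}\qquad\mathrm{KL}(P\|P_\star)\le Cr. \tag{4.4}
$$

Here we used $\|G_\star\|_{\mathrm{op}}\le\sqrt s\,L$.

Put $H=G_\star-G$, $\psi=(f_\star-f+H\pi_\theta)\cdot\nabla V_\theta$ and $Z=\int_0^T\psi\,dt$. Apply (2.2) with model $\theta$ to both policies and subtract:

$$
\begin{aligned}
r&=\mathbb E_PZ-\mathbb E_{P_\star}Z-\mathbb E_{P_\star}\int\Big(\Gamma_\theta(\pi_\star)+(\pi_\star-\pi_\theta)\cdot H^\top\nabla V_\theta\Big)dt\\
&\le\mathbb E_PZ-\mathbb E_{P_\star}Z+\tfrac12\mathbb E_{P_\star}\int|H^\top\nabla V_\theta|^2dt .
\end{aligned} \tag{4.5}
$$

Write $\varepsilon=\varepsilon(\theta)$. Lemma 1 and the degree bounds give $|Z|\le C\sqrt d\,\varepsilon$ and $|H^\top\nabla V_\theta|\le C\varepsilon$. By (T3),

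$$
r\le C\sqrt d\,\varepsilon\min\{1,\sqrt r\}+C\varepsilon^2 .
$$

Together with $\varepsilon\le C\sqrt d$, this proves the first claim.

Under the Hessian bound, both policies and the optimal closed-loop drift are $C$-Lipschitz in the Euclidean norm. Also $|\nabla\psi|\le C\varepsilon$ almost everywhere, because the product rule produces three terms:

- Differentiating $\nabla V_\theta$ contributes at most $\Lambda|f_\star-f+H\pi_\theta|\le C\varepsilon$.
- Differentiating $\pi_\theta$ contributes at most $C|H^\top\nabla V_\theta|\le C\varepsilon$.
- Differentiating the row errors contributes at most $C\varepsilon$. Each row error depends on at most $2s$ states, and each state occurs in at most $2s$ row errors.

Drive the two closed loops by the same initial state and noise. By Gronwall's inequality and (4.4), their mean squared distance is at most $Cr$. Thus (4.5) gives $r\le C\varepsilon\sqrt r+C\varepsilon^2$. ∎

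### 4.5 Main Results

**Theorem 1 (Sparse nonlinear networks).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$
R_M\le C\min\{d\sqrt M,\ d^2\}\,\log^a\big((d+p)M\big).
$$

*Under the Hessian bound of Proposition 3,*

$$
R_M\le C\,d\,\log^a\big((d+p)M\big),
$$

*where $C$ also depends on $\Lambda$. If $T\le\tau_0$, that bound holds with $\Lambda$ independent of $d$ and $p$.*

*Proof.* Every episode has regret at most $Cd$. This covers the first episode and the failure event of Proposition 2. For the remaining terms, insert Proposition 2 into Proposition 3 and sum over $m$.

If $T\le\tau_0$, then (4.1) and (2.3) give $\sum_j|\partial_j\partial_iV_\theta|\le C$ for every $i$. This bounds the operator norm of the symmetric Hessian. ∎

We now fix $d$ and $p$ and let $U=\infty$. Constants may depend on the dimensions, the cost, the initial law and the reference system. The next lemma shows that a direction missed by the Taylor coefficients is missed during the entire episode.

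**Lemma 5 (An unexplored direction).** *Let $\bar\theta=(\bar f,\bar G)$ and $\ell$ have finite $\|\cdot\|_{2\rho}$ norms. If $\bar\theta$ fails the test, there is $v:\mathbb T^d\to\mathbb R^p$, not identically zero and with finite $\|\cdot\|_\rho$ norm, such that*

$$
v(x)^\top\pi_{\bar\theta}(t,x)=0\qquad\text{for all }t\in[0,T],\ x\in\mathbb T^d.
$$

*Proof.* Let $r<p$ be the largest rank of $K_k^{\bar\theta}(x)$ over all $k$ and $x$. If $r=0$, take $v=e_1$. Otherwise choose an $r\times r$ minor that is not identically zero and add one further row. Let $v$ be the vector of signed maximal minors of the resulting $(r+1)\times r$ matrix, padded with zeros.

All minors of order $r+1$ vanish, so $v^\top\bar G^\top\nabla\ell_j\equiv0$ for every $j$. The entries of $v$ are polynomials in derivatives of the data, so their $\|\cdot\|_\rho$ norms are finite.

Fix $x$ and put $h(\tau)=v(x)^\top\bar G(x)^\top\nabla V_{\bar\theta}(\tau,x)$. All derivatives of $h$ vanish at zero. By (4.1) and Taylor's theorem,

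$$
|h(\tau)|\le\inf_jC^{j+1}j!\,|\tau|^j\le Ce^{-c/|\tau|}\qquad(\tau\in\mathbb D).
$$

Apply (T2) to $z\mapsto h\big(1/(z+1/\tau_0)\big)$. It follows that $h=0$ on $[0,\tau_0]$.

It remains to show that $h$ is real-analytic on $(0,T)$. For $|\arg z|<\pi/4$, the complex heat kernel has $L^1$ norm at most $C$, and its gradient has $L^1$ norm at most $C|z|^{-1/2}$. Start Duhamel's iteration for the unconstrained equation (2.1) at any $\tau'\in[0,T]$. The nonlinearity is polynomial in $\nabla V$. The iteration therefore contracts on a ball of bounded holomorphic $C^1(\mathbb T^d)$-valued functions on the sector $\{|\arg z|<\pi/4,\ |z|<c\}$. By Lemma 1, $c$ is independent of $\tau'$. The fixed point agrees with $V_{\bar\theta}(\tau'+z)$ for real $z$, which proves analyticity. Hence $h=0$ on $[0,T]$. ∎

For a single input, the test thus fails exactly when the optimal control is identically zero.

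**Theorem 2 (Dichotomy).** *Let $U=\infty$ and $0<\rho\le1$. Let $\ell$ be nonconstant, and let $\ell$ and $\bar\theta$ have finite $\|\cdot\|_{2\rho}$ norms. Put*

$$
\mathcal B_\eta=\{\theta:\ \max_i\|\theta_i-\bar\theta_i\|_\rho\le\eta\}.
$$

*(i) If $\bar\theta$ passes the test, there are $\eta,C,a>0$ such that Algorithm 1 on $\mathcal B_\eta$ satisfies*

$$
\sup_{\theta_\star\in\mathcal B_\eta}R_M\le C\log^aM\qquad(M\ge2).
$$

*(ii) If $\bar\theta$ fails the test, then for every $\eta>0$ there are $c,C,a>0$ such that, for all large $M$,*

$$
c\sqrt M\le\inf_{\text{algorithms}}\ \sup_{\theta_\star\in\mathcal B_\eta}R_M\le C\sqrt M\log^aM .
$$

*Proof.* By Lemma 1, the class $\mathcal B_\eta$ satisfies Assumption 1 with $s=\max\{d,p\}$ and a constraint that is never active.

*Part (i).* Choose $k$ and $x$ such that $K_k^{\bar\theta}(x)$ has rank $p$. This matrix depends continuously on the system, so Assumption 2 holds on a small ball. Apply Theorem 1.

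*Part (ii), upper bound.* Play $\lceil\sqrt M\rceil$ cycles of constant controls, fit least squares, and commit to the resulting policy. By the remark after Proposition 2, $\varepsilon^2\le CM^{-1/2}\log^aM$ with probability at least $1-1/M$. Apply Proposition 3.

*Part (ii), lower bound.* Take $v$ from Lemma 5 and an index $i$ with $\partial_i\ell\not\equiv0$. Put

$$
\alpha=M^{-1/4},\qquad\tilde\theta=(\bar f,\tilde G),\qquad\tilde G=\bar G+\alpha\,e_iv^\top .
$$

For large $M$, this system lies in $\mathcal B_\eta$. Since $v\perp\bar G^\top\nabla V_{\bar\theta}$,

$$
|\tilde G^\top\nabla V_{\bar\theta}|^2=|\bar G^\top\nabla V_{\bar\theta}|^2+\alpha^2|v|^2(\partial_iV_{\bar\theta})^2 .
$$

Subtract the two equations (2.1). Lemma 1 and (T6) give $\|\nabla V_{\tilde\theta}-\nabla V_{\bar\theta}\|_\infty\le C\alpha^2$. Hence, uniformly,

$$
v^\top\pi_{\tilde\theta}=\alpha\chi+O(\alpha^2),\qquad\chi=-|v|^2\partial_iV_{\bar\theta}. \tag{4.6}
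$$

Near the deadline, $\chi=-\tau|v|^2\partial_i\ell+O(\tau^2)$. A product of nonzero analytic functions is nonzero. By Lemma 3, the expectation of $\int_0^T\chi^2dt$ under the optimal closed loop of $\bar\theta$ is therefore a positive number, which we call $3\mu$.

Fix an algorithm. Let $\bar P,\tilde P$ be the laws of its entire interaction with the two systems, and let $\bar R,\tilde R$ be its regrets. Define

$$
Y=\sum_{m=1}^M\int_0^T(v^\top u)^2dt,\qquad\Xi=\sum_{m=1}^M\int_0^T\chi^2dt .
$$

Suppose that $\bar R\le\beta\sqrt M$, for a small constant $\beta$ chosen below. Since $v^\top u=v^\top(u-\pi_{\bar\theta})$, identity (2.2) gives

$$
\bar{\mathbb E}Y\le C\beta\sqrt M,\qquad\mathrm{KL}(\bar P\|\tilde P)=\tfrac12\alpha^2\,\bar{\mathbb E}Y\le C\beta .
$$

Under $\bar\theta$, the divergence of each episode's law from the optimal closed loop is at most $C$ times that episode's regret. By (T3) and Cauchy–Schwarz, for large $M$,

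$$
\bar{\mathbb E}\,\Xi\ge3\mu M-C\sqrt{M\bar R}\ge2\mu M .
$$

As $\Xi\le CM$, it follows that $\bar P(\Xi\ge\mu M)\ge c_0$ for a constant $c_0>0$ independent of $\beta$.

Let $A=\{\Xi\ge\mu M,\ Y\le\mu\sqrt M/16\}$. Markov's inequality and (T3) give

$$
\tilde P(A)\ge c_0-C\beta-C\sqrt\beta\ge c_0/2
$$

once $\beta$ is small. On $A$, (4.6) and the triangle inequality give, for large $M$,

$$
\Big(\sum_m\int\big(v^\top(u-\pi_{\tilde\theta})\big)^2dt\Big)^{1/2}\ge\alpha\sqrt\Xi-\sqrt Y-C\ge\tfrac12\sqrt\mu\,M^{1/4}.
$$

By (2.2), $\tilde R\ge c\sqrt M$. Thus $\max\{\bar R,\tilde R\}\ge\min\{\beta,c\}\sqrt M$. ∎

A short initial phase removes the need to know a neighbourhood.

**Corollary 1 (No local knowledge).** *Let $U=\infty$ and $\|\ell\|_{2\rho}<\infty$. There is one algorithm, using only $M$, $L$, $\rho$ and the known problem data, with the following property. At every $\theta_\star$ that has $\max_i\|\theta_{\star,i}\|_\rho\le L$ and passes the test, $R_M\le C\log^aM$ for $M\ge2$. The constants depend on $\theta_\star$.*

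*Proof.* Let $a_0$ be the exponent in Proposition 2 for constant controls on this class. It does not depend on $\theta_\star$. Play $\lceil\lambda^{a_0+3}\rceil$ cycles and fit least squares. For large $M$, the error $\varepsilon$ is at most $1/\lambda$ with probability at least $1-1/M$.

Now run Algorithm 1 afresh on the models within distance $1/\lambda$ of the estimate. On the preceding event, this class contains $\theta_\star$. For large $M$, it also lies in a fixed neighbourhood of $\theta_\star$ on which Assumption 2 holds. Apply Theorem 1. The complementary event contributes $O(1)$. ∎

When the rank is full at every state, the candidate models need not be analytic.

**Theorem 3 (Arbitrary model classes).** *Let $U=\infty$, and let the initial state have a bounded density. Let $\bar\theta$ and $\ell$ be analytic, and suppose that $K_k^{\bar\theta}(x)$ has rank $p$ at every $x$. There are $\eta,C>0$ such that the following holds.*

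*Let $\theta_\star$ and all members of a finite class $\mathcal M$ be Lipschitz systems within uniform distance $\eta$ of $\bar\theta$. Then Algorithm 1 satisfies*

$$
R_M\le C\Big(1+\log|\mathcal M|\,\log M+M\min_{\theta\in\mathcal M}\|\theta-\theta_\star\|_{L^2}^2\Big).
$$

*Proof.* Temporarily impose a finite constraint larger than $\|\pi_{\bar\theta}\|_\infty+1$. By (T6), every system $\theta$ under consideration has $\|\nabla V_\theta-\nabla V_{\bar\theta}\|_\infty\le C\eta$. For small $\eta$, the constraint is therefore inactive and $\|\pi_\theta-\pi_{\bar\theta}\|_\infty\le C\eta$.

Consider

$$
\Sigma_\theta(x)=\int_{T/2}^T\binom1{\pi_\theta(t,x)}\binom1{\pi_\theta(t,x)}^{\!\top}dt .
$$

If $(z_0,z)$ lies in the kernel of $\Sigma_{\bar\theta}(x)$, evaluation at $T$ gives $z_0=0$. Differentiation at $T$ then gives $z^\top K_k^{\bar\theta}(x)=0$, so $z=0$. By compactness, $\Sigma_\theta\succeq c\,\mathrm{Id}$ uniformly for small $\eta$.

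Fix $\theta\in\mathcal M$. The contribution of one episode to $\mathcal L_m(\theta)-\mathcal L_m(\theta_\star)$ is $\xi=Q/2-N$, where

$$
Q=\int|b_\theta-b_{\theta_\star}|^2dt\le C,\qquad N=\int(b_\theta-b_{\theta_\star})\cdot dw .
$$

By (T5) and the bound on $\Sigma$, the conditional mean of $Q$ is comparable to $\|\theta-\theta_\star\|^2_{L^2}$. Since $e^{N/2-Q/8}$ has conditional mean one, Cauchy–Schwarz gives

$$
\mathbb E_{e-1}e^{-\xi/4}\le\big(\mathbb E_{e-1}e^{-Q/8}\big)^{1/2}\le\exp\big(-c\|\theta-\theta_\star\|_{L^2}^2\big).
$$

Iterate over episodes, sum over $\mathcal M$, and apply Jensen's inequality. This yields

$$
\begin{aligned}
cm\,\mathbb E\|\hat\theta_m-\theta_\star\|_{L^2}^2&\le\log|\mathcal M|+\tfrac14\mathbb E\big[\mathcal L_m(\hat\theta_m)-\mathcal L_m(\theta_\star)\big]\\
&\le\log|\mathcal M|+Cm\min_{\theta\in\mathcal M}\|\theta-\theta_\star\|_{L^2}^2 .
\end{aligned}
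$$

Finally, (4.4) and (4.5) use only (2.2) and boundedness of $G_\star$. With (T3) and (T5), they give

$$
r\le C\sqrt r\,\|\theta-\theta_\star\|_{L^2}+C\|\theta-\theta_\star\|_{L^2}^2 .
$$

Hence $r\le C\|\theta-\theta_\star\|^2_{L^2}$. Sum over episodes. ∎

For example, the part of a Hölder ball of smoothness $\beta\ge1$ that lies in this neighbourhood has $\epsilon$-nets of logarithmic size $O(\epsilon^{-d/\beta})$. Theorem 3 gives regret $O(M^{d/(2\beta+d)}\log M)$. Up to the logarithm, this is the cumulative risk of nonparametric regression.

### 4.6 Satisfying the Assumptions

Below, the degree of a trigonometric polynomial is its largest $|\omega|_1$. "Almost every" refers to Lebesgue measure on its real coefficients.

**Proposition 4 (Genericity).** *Let $f$, $G$ and $\ell$ be analytic.*

*(i) Suppose that $\ell$ is nonconstant and that $G$ has rank $p$ somewhere. Then $(f+f',G)$ passes the test for almost every vector $f'$ of trigonometric polynomials of degree at most $2p-1$. In particular, for nonconstant $\ell$ and $p\le d$, the passing systems are open and dense for $\|\cdot\|_\rho$.*

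*(ii) Suppose that $G$ has rank $p$ everywhere, and let $k=d+p$. For almost every trigonometric polynomial $\ell'$ of degree at most $2k-1$, the deadline matrix of order $k$ for the cost $\ell+\ell'$ has rank $p$ at every state.*

*Proof.* Trigonometric polynomials of degree $n$ realise every Taylor jet of order $n$ at a point $x^\circ$. To see this, use polynomials in the local coordinates $\sin(x_j-x_j^\circ)$.

*(i)* By analyticity, there is a point $x^\circ$ where $\nabla\ell\ne0$ and $G$ has rank $p$. Induction in (3.1) gives, for $j\ge1$,

$$
\nabla\ell_{j+1}=2^{1-j}\sum_l\partial_l\ell\;\nabla\Delta^{j-1}f_l+\text{terms involving derivatives of $f$ of order at most }2j-2 .
$$

We can therefore prescribe $\nabla\ell_2(x^\circ),\dots,\nabla\ell_{p+1}(x^\circ)$ successively. The determinant of the corresponding columns of $K_{p+1}(x^\circ)$ is thus a nonzero polynomial in the coefficients of $f'$, and its zero set is null.

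Openness follows from continuity. For density, first add an arbitrarily small constant matrix to make $G$ have rank $p$ at one point.

*(ii)* Similarly, $\nabla\ell_j=2^{1-j}\nabla\Delta^{j-1}\ell$ plus terms involving derivatives of $\ell$ of order at most $2j-2$. This triangular structure makes $(x,\ell')\mapsto K_k(x)$ a submersion.

The rank-deficient $p\times k$ matrices form finitely many manifolds, each of codimension at least $k-p+1=d+1$. Their preimages have smaller dimension than the space of polynomials $\ell'$. Their projections onto that space are therefore null. ∎

**Example (Structure changes the rate).** Consider $d\ge3$ fully actuated oscillators on a bounded-degree graph, with

$$
f_i(x)=\nu_i+\sum_{j\sim i}a_{ij}\sin(x_j-x_i),\qquad G=\mathrm{Id},\qquad\ell(x)=\sum_{i\in\mathbb Z/d\mathbb Z}\big(1-\cos(x_{i+1}-x_i)\big).
$$

Every $\ell_j$ is invariant under a common rotation of the phases. Hence $\mathbf 1^\top K_k\equiv0$ and the test fails, although $G$ is invertible. By Theorem 2, an agent that knows only an analytic neighbourhood must incur regret of order $\sqrt M$ somewhere in it.

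Now suppose that the agent knows the system to be sparse and each input to act only on its own oscillator. Take all models satisfying Assumption 1 with $G=\operatorname{diag}(g_i(x))$ and $|g_i|\ge\frac12$. The graph, the coupling functions, the gains and their signs remain unknown. The sets $I$ in Assumption 2 are singletons, and $\max_x|g_i\,\partial_i\ell|\ge1$. Assumption 2 therefore holds with $k=\gamma=1$, and Theorem 1 gives regret polylogarithmic in $M$.

## 5 Conclusion

### 5.1 Summary

For analytic control-affine diffusions on the torus with unconstrained inputs, a nonconstant state cost and no terminal cost, the deadline matrix decides whether exploration is free. Its rank separates polylogarithmic from square-root local minimax regret. With bounded inputs and a uniform rank margin, the same mechanism estimates bounded-degree networks with an average error per row that depends only polylogarithmically on their size.

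### 5.2 Limitations

The state space is compact, so our results complement the linear-quadratic theory and do not contain it. Observation is continuous, and the proof uses that the optimal control vanishes at the deadline. The exponent $a$ comes partly from a compactness argument and is not optimised.

Necessity of the test concerns full analytic neighbourhoods. Smaller classes can admit fast rates when it fails, as the example shows. Our guarantees are statistical: we do not claim that the least-squares or planning problems can be solved efficiently.

### 5.3 Future Work

- **Long episodes.** It is open whether regret $\widetilde O(d)$ is attainable without the Hessian bound.
- **Terminal costs.** With a terminal cost, the control curve need not end at zero. Its affine span is the natural replacement for the deadline matrix.
- **Discrete observations.** The proof extracts information from a window of inverse polylogarithmic length before the deadline. The sampling frequency needed to retain that information remains to be determined.
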